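# The Optimal Asymptotic Overpayment of Truthful and Collusion Resistant Routing under Independent Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish relays in a mobile ad hoc network must be paid more than their costs, and they may collude. We determine the smallest possible overpayment for a session of $T$ epochs, with the number of nodes fixed and $T\to\infty$. In each epoch, every node draws a private cost and a private duration independently from known distributions. Cost densities are bounded below on the range from zero to the price of a backup channel. No truthful node may end with a loss. The optimal overpayment is then $(\Lambda+o(1))\sqrt{T\ln T}$, whereas it is linear in $T$ if the types never change. The constant $\Lambda$ is the value of an explicit linear program: every possible coalition must receive at least the standard deviation of its effect on the optimal routing cost. This formula covers Bayesian incentive compatibility, ex post incentive compatibility, and resistance to all coalitions that share their own information and exchange side payments. To leading order, the third requirement never costs more than the second. For finite ergodic Markov mobility, we obtain overpayment $O(\sqrt{T\ln T})$ with a gain from collusion that is exponentially small in $\sqrt T$.

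## 1 Introduction

A Mobile Ad hoc Network (MANET) delivers packets through relays that often have different owners. Forwarding consumes resources, and only the owner knows how much. Pricing based methods therefore buy routes by auction. To obtain truthful bids they pay premiums, and in a single path auction the total premium can be very large [2], [3].

Khaledi, Khaledi and Rabiee [1] asked for a method that takes mobility into account and keeps this overpayment as small as possible. Their bids consist of a cost and a predicted duration, and their auction is held again whenever the route is about to break. They also listed five desirable properties, including budget balance and collusion resistance. No method in their comparison has all five.

Their analysis leaves the main question open. It optimizes one auction rather than the whole session. It also treats a route as one bidder whose nodes know each other's costs, although it is the individual nodes that hold the information and may collude.

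In this paper we solve the session problem to leading order, with nodes as bidders and arbitrarily overlapping routes. We use the independent mobility model, in which the topology, costs and durations are redrawn from known distributions in each of $T$ epochs. Costs are independent of durations, and their densities are bounded below up to the price of a backup channel. The number of nodes is fixed as $T$ grows.

Let $C$ be the least cost of routing in one epoch. For a set $S$ of nodes, let $\sigma(S)$ be the standard deviation of the change in the forecast of $C$ when the types of $S$ are revealed. When every set of nodes may collude, we prove that the optimal overpayment is

$$
(\Lambda+o(1))\sqrt{T\ln T},\qquad 
\Lambda=\min\Big\{\sum_i W_i:\ \sum_{i\in S}W_i\ge\sigma(S)\ \text{ for all }S\Big\}.
$$

In particular, the overpayment ratio tends to one. The same program, with the appropriate coalitions and forecasts, gives the optimum for Bayesian and ex post mechanisms.

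There are three contributions. First, we prove the lower bound for all mechanisms, including randomized ones and those that choose inefficient routes. It shows that the program also dictates how premiums must be shared. Second, we attain the bound with a mechanism that is exactly truthful and never collects money from a node. Its key step is to reorder the nodes in every epoch, which moves risk away from those with little credit. Third, we compare the solution concepts and examine the assumptions. Static types force linear overpayment. So does collusion between two fully informed nodes whose costs interact. Under finite ergodic Markov mobility, the upper bound keeps its order of growth, with approximate collusion resistance.

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 proves the main theorem. Section 5 evaluates it, and Section 6 concludes.

## 2 Related Work

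Following [1], pricing based methods can be grouped by solution concept and judged by five properties:

- *Individual Rationality (IR):* a truthful node never has negative utility.
- *Incentive Compatibility (IC):* a node cannot gain by lying.
- *Budget Balance (BB):* payments equal actual costs.
- *Collusion Resistance (CR):* a coalition cannot raise its total utility by lying.
- *Mobility Awareness (MA):* the choice of routes accounts for their durations.

**Table 1.** The first four rows are as classified in [1]. "C" means conditional and "A" means asymptotic. The last row uses the model of Section 3.

| Category | Approach | IR | IC | BB | CR | MA |
|---|---|---|---|---|---|---|
| Dominant | Ad hoc-VCG [4] | ✓ | ✓ | × | × | × |
| Nash | Zhong and Wu [5] | ✓ | ✓ | × | ✓ | × |
| Bayesian | BIC-B [6] | C | ✓ | ✓ | × | × |
| Bayesian | Khaledi et al. [1] | ✓ | ✓ | × | × | ✓ |
| Bayesian | This paper | ✓ | ✓ | A | ✓ | ✓ |

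Ad hoc-VCG is subject to the overpayment lower bounds of [2], [3]. Zhong and Wu use cryptography to prevent side payments, which we allow. BIC-B balances the budget but is individually rational only under a condition.

The closest results are in dynamic mechanism design. Jackson and Sonnenschein [7] showed that linking many independent decisions relaxes incentive constraints. Ashlagi, Daskalakis and Haghpanah [8] and Mirrokni et al. [9] characterized optimal dynamic auctions with ex post IR by a recursion on promised utilities, or bank accounts. Balseiro, Mirrokni and Paes Leme [10] showed that a seller facing one buyer loses about $\sqrt T$ relative to full surplus, up to logarithmic factors. The use of accounts and the possibility of sublinear loss come from this literature.

Charging each agent for its effect on expected cost goes back to d'Aspremont and Gérard-Varet [11]. Athey and Segal [12] gave a dynamic version. Csóka, Liu, Rodivilov and Teytelboym [13] obtained collusion resistance by evaluating reports one after another, and our incentive proofs adapt their argument. A version without money uses virtual budgets and loses $O(\sqrt T\ln T)$; see [14].

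To our knowledge, the exact logarithmic factor and leading constant were not known even for one agent. The coalition formula for $\Lambda$, and the adaptive order that attains it, also appear to be new.

## 3 System Model

There is a set $N$ of $n$ risk neutral relay nodes. The session consists of $T$ epochs of unit length, without discounting. The destination acts as auctioneer and commits to a mechanism.

Each epoch has a public topology $\omega$ from a finite set, which specifies when each link can be used. Node $i$ has a private type $\theta_i=(c_i,d_i)$. Here $c_i\in[0,1]$ is its forwarding cost per unit time. Its duration $d_i$, taken from a finite set, is the time at which it leaves for the rest of the epoch. A route is therefore limited by the smallest duration of its relays. The destination can also use a backup channel at price 1 per unit time. This price may instead represent the loss from undelivered traffic.

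A *plan* $\pi$ divides the epoch into intervals with endpoints on a fixed finite grid. It assigns to each interval a route allowed by $\omega$, or the backup. It is *feasible* if no node is needed after it leaves. Let $x_i(\pi)\in[0,1]$ be the forwarding time of node $i$. Let $x_0(\pi)$ be the backup expense plus a nonnegative discovery overhead for each route. Define

$$
\operatorname{cost}(\pi,c)=x_0(\pi)+\sum_i c_ix_i(\pi),\qquad
C(\omega,\theta)=\min_{\pi\text{ feasible}}\operatorname{cost}(\pi,c).
$$

We use three properties of $C$.

- **(F1)** $0\le C\le1$.
- **(F2)** $C$ is nondecreasing and 1-Lipschitz in each $c_i$, and nonincreasing in each $d_i$.
- **(F3)** If $c_i=1$, then $C$ does not depend on $d_i$. Indeed, any route through $i$ can then be replaced by the backup at no extra cost.

**Mobility.** All the variables $\omega^t,c_i^t,d_i^t$ are independent, with known laws that do not depend on the epoch $t$. Nodes learn their types at the start of each epoch. The joint density of $(c_i,d_i)$ is at least $f>0$ on its whole range. This is an auction version of the i.i.d. mobility model [15]. Only the lower bounds use $f$ and the independence of $c_i$ from $d_i$.

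**Mechanisms.** In each epoch the mechanism collects reports and chooses a plan that is feasible for the reported durations. It may randomize, use the whole history, and disclose any part of that history. Payments are bounded for each $T$. As in [1], durations can only be under-reported. Our mechanism will also deter over-reporting, provided the destination can identify a relay that leaves too early.

Let $U_i$ be the total payment to node $i$ minus its total forwarding cost, and put $U_S=\sum_{i\in S}U_i$. A mechanism is *individually rational* if, under truthful play, every $U_i\ge0$ with probability one.

The *overpayment* is the destination's expected expenditure, including $x_0$, minus $\sum_t\mathbb E\,C(\omega^t,\theta^t)$. Equivalently,

$$
\mathrm{OP}=\sum_i\mathbb EU_i+\mathrm{Reg},\qquad
\mathrm{Reg}=\sum_t\mathbb E r^t,\qquad
r^t=\operatorname{cost}(\pi^t,c^t)-C(\omega^t,\theta^t)\ge0. \tag{1}
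$$

The first term is the total premium. The second charges the mechanism for avoiding premiums by routing badly.

**Solution concepts.** A *threat model* partitions $N$ into groups and gives each group $G$ a set $K_G\subseteq N\setminus G$ of observed nodes. A *coalition* is any nonempty subset $S$ of a group $G$. Before reporting, it knows the topology, the types of $S\cup K_G$, and everything it observed earlier. It maximizes $\mathbb EU_S$, so side payments are unrestricted.

A mechanism is *resistant* if no coalition can gain by misreporting while the other nodes are truthful. This must hold after every truthful history, for every current observation, and for deviations spanning any number of epochs. Three cases are of particular interest:

- *Bayesian:* the groups are single nodes, and $K_{\{i\}}=\emptyset$.
- *Ex post:* the groups are single nodes, and $K_{\{i\}}=N\setminus\{i\}$. This is the dynamic counterpart of the dominant category.
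- *Collusion resistant:* the only group is $N$.

## 4 The Proposed Method

Fix a threat model. For a coalition $S\subseteq G$, write $K=K_G$ and define

$$
\xi_S=\mathbb E[C\mid\omega,\theta_{S\cup K}]-\mathbb E[C\mid\omega,\theta_K],\qquad
\sigma(S)=\sqrt{\mathbb E\xi_S^2}.
$$

These conditional expectations are integrals over the remaining types, so they can be evaluated at any report. We have $|\xi_S|\le1$ and $\mathbb E\xi_S=0$. We assume that every node matters, meaning that $\sigma(\{i\})>0$. Writing $W(S)=\sum_{i\in S}W_i$, let

$$
\Lambda=\min\big\{W(N):\ W(S)\ge\sigma(S)\text{ for every coalition }S\big\}. \tag{2}
$$

**Theorem 1.** *Fix an instance of the model of Section 3 in which every node matters, and fix a threat model. As $T\to\infty$, the infimum of the overpayment over all individually rational, resistant mechanisms is*

$$(\Lambda+o(1))\sqrt{T\ln T}.$$

Subsection 4.1 derives consequences of the incentive constraints, and Subsection 4.2 turns them into the lower bound. Subsections 4.3 and 4.4 construct and analyze the matching mechanism.

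### 4.1 Incentive Compatibility Constraints

Fix a resistant mechanism and a coalition $S$. Let $\mathcal F_t$ be the coalition's information at the end of epoch $t$, and put $\kappa=8/\sqrt f$.

The first lemma is an approximate form of revenue equivalence [16]. Fix an epoch $t$ and a member $j\in S$. Condition on $\mathcal F_{t-1}$, the current topology, and the current types of $(S\cup K)\setminus\{j\}$. As functions of $j$'s type $(c,d)$, let $g$, $X$, $v$ and $r$ be the conditional expectations of $U_S$, $x_j(\pi^t)$, $C(\omega^t,\theta^t)$ and $r^t$ under truthful play. Let $\rho$ be the mean of $r$ over $j$'s type.

**Lemma 1.** *The function $h=g+v$ satisfies*

$$h(c,d)\ge h(c',d')-\kappa\sqrt\rho\qquad\text{for all }c,c'\text{ and all }d\ge d'.$$

*Proof.* Node $j$ can report $(c',d')$ once and be truthful afterwards. Future types are independent of the present, so resistance gives

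$$g(c,d)\ge g(c',d')+(c'-c)X(c',d'). \tag{3}$$

Fix $d'=d$ and drop it from the notation. Applying (3) in both directions shows that $X$ is nonincreasing and that $g$ has slopes in $[-1,0]$. By (F2), $h$ is 1-Lipschitz.

The plan chosen at cost $c$ is also feasible at cost $c'$. Hence $v(c')\le v(c)+r(c)+(c'-c)X(c)$. Combining this with (3),

$$h(c')-h(c)\le r(c)+|c'-c|\,|X(c)-X(c')|. \tag{4}$$

Take a grid of mesh $\eta\le1$ in $[0,1]$. Averaged over its offset, the sum of $r$ over the grid is $\eta^{-1}\int_0^1r\le\rho/(f\eta)$. Choose an offset for which the sum is at most this bound.

Add (4) over consecutive grid points, in either direction. Since $X$ is monotone with values in $[0,1]$, the oscillation of $h$ on the grid is at most $\rho/(f\eta)+\eta$. Its oscillation on $[0,1]$ is therefore at most $\rho/(f\eta)+3\eta$. Taking $\eta=\sqrt{\rho/f}$ gives the bound $4\sqrt{\rho/f}$. If this $\eta$ exceeds 1, the bound follows from the Lipschitz property. If $\rho=0$, let $\eta\to0$.

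Finally, for $d\ge d'$, inequality (3) and (F3) give $h(1,d)\ge h(1,d')$. Apply the oscillation bound at $d$ and at $d'$. ∎

Next we show that a nearly efficient mechanism must expose the coalition to the fluctuations $\xi_S^t=\xi_S(\omega^t,\theta^t)$.

**Lemma 2.** *With $\rho_t=\mathbb E[r^t\mid\mathcal F_{t-1}]$,*

$$\mathbb E[U_S\,\xi_S^t\mid\mathcal F_{t-1}]\le-\sigma(S)^2+\kappa|S|\sqrt{\rho_t}.$$

*Proof.* Condition on $\mathcal F_{t-1}$, $\omega^t$ and $\theta_K^t$, and regard $g,v,h$ as functions of $\theta_S^t$. Then $\xi_S^t=v-\mathbb Ev$, so

$$\mathbb E[g\,\xi_S^t]=\operatorname{Cov}(h,v)-\operatorname{Var}(v).$$

We bound the covariance as in the usual proof of Harris's inequality. Reveal the $2|S|$ independent costs and durations one at a time. Let $h_k,v_k$ be the conditional expectations of $h,v$ given the first $k$ coordinates. By orthogonality of martingale differences,

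$$
\operatorname{Cov}(h,v)=\frac12\sum_k\mathbb E\big[(h_k(y)-h_k(y'))(v_k(y)-v_k(y'))\big],
$$

where $y,y'$ are independent copies of coordinate $k$ and the earlier coordinates are shared.

Suppose that coordinate $k$ belongs to node $j$. Label the copies so that $y$ is the lower cost or the longer duration. By (F1) and (F2), the second factor lies in $[-1,0]$. Let $\rho^{(j)}$ be the quantity $\rho$ of Lemma 1 for node $j$, which does not depend on $j$'s type. That lemma bounds the first factor below by the conditional expectation of $-\kappa\sqrt{\rho^{(j)}}$. The expected product is thus at most $\kappa\,\mathbb E\sqrt{\rho^{(j)}}$.

Each node has two coordinates, so $\operatorname{Cov}(h,v)\le\kappa\sum_{j\in S}\mathbb E\sqrt{\rho^{(j)}}$. Now average over $\omega^t$ and $\theta_K^t$. The mean of $\operatorname{Var}(v)$ is $\sigma(S)^2$, and Jensen's inequality gives the claim. ∎

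### 4.2 The Minimum Payment

A run of high costs and short durations drives a coalition's utility down. Since that utility cannot become negative, it must start high enough to survive such a run. We make this precise by a change of measure.

**Theorem 2.** *Fix $B>0$. Uniformly over individually rational, resistant mechanisms with $\mathrm{Reg}\le B\sqrt{T\ln T}$, every coalition $S$ satisfies*

$$\mathbb EU_S\ge(1-o(1))\,\sigma(S)\sqrt{T\ln T}.$$

*Proof.* Write $\sigma=\sigma(S)$ and $\xi^t=\xi_S^t$. We may assume $\sigma>0$. Fix $\alpha\in(0,1)$ and $\gamma\in(\alpha^2/2,1/2)$, and define

$$\varepsilon=\frac{\alpha}{\sigma}\sqrt{\frac{\ln T}{T}},\qquad L_t=\prod_{s\le t}(1+\varepsilon\xi^s).$$

For large $T$, this is a positive martingale of mean one. Let $Q$ be the probability measure with density $L_T$. Let $\nu$ be the first time at which $L_t>T^\gamma$, with $\nu=T$ if there is none.

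Under $Q$, the increments of $\ln L_t$ are independent and identically distributed. Their variance is $O(\varepsilon^2)$, and their mean is

$$\mathbb E[(1+\varepsilon\xi^1)\ln(1+\varepsilon\xi^1)]=\tfrac12\varepsilon^2\sigma^2+O(\varepsilon^3).$$

Over $T$ steps, the total drift is $(\alpha^2/2+o(1))\ln T$ and the total variance is $O(\ln T)$. Since $\gamma>\alpha^2/2$, Kolmogorov's maximal inequality gives $Q(\nu<T)=O(1/\ln T)$. Hence

$$\sum_t\mathbb E[\mathbf 1_{t\le\nu}L_{t-1}]=\mathbb E_Q\nu=(1-o(1))T. \tag{5}$$

On the event $t\le\nu$ we have $L_{t-1}\le T^\gamma$. By Cauchy–Schwarz and $\gamma<1/2$,

$$\sum_t\mathbb E[\mathbf 1_{t\le\nu}L_{t-1}\sqrt{\rho_t}]\le\sqrt{T\cdot T^\gamma\,\mathrm{Reg}}=o(T). \tag{6}$$

By individual rationality, the martingale $M_t=\mathbb E[U_S\mid\mathcal F_t]$ is nonnegative. Expanding the product of the two stopped martingales gives

$$
\begin{aligned}
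0\le\mathbb E[L_\nu M_\nu]
&=\mathbb EU_S+\sum_t\mathbb E\big[\mathbf 1_{t\le\nu}(L_t-L_{t-1})(M_t-M_{t-1})\big]\\
&=\mathbb EU_S+\varepsilon\sum_t\mathbb E\big[\mathbf 1_{t\le\nu}L_{t-1}\,\mathbb E[U_S\xi^t\mid\mathcal F_{t-1}]\big].
\end{aligned}
$$

Lemma 2, (5) and (6) now yield

$$\mathbb EU_S\ge(1-o(1))\,\varepsilon\sigma^2T=(\alpha-o(1))\,\sigma\sqrt{T\ln T}.$$

Let $\alpha\uparrow1$. ∎

### 4.3 The Allocation and Payment Rules

Let $W$ be an optimal solution of (2), and put $w=\min_iW_i>0$. Define

$$A=\frac{n+2}{w}+\ln\frac{\Lambda}{w}+\frac1{2w^2},\qquad R=\sqrt{T\ln T}+A\sqrt T.$$

The destination opens an account for each node, with balance $b_i=W_iR$. Each epoch proceeds as follows.

1. If some balance is below $n+2$, stop and use the backup for the rest of the session.
2. In each group, order the nodes $i_1,i_2,\dots$ by increasing $b_i/W_i$. Let $S_k=\{i_1,\dots,i_k\}$.
3. Collect reports $\hat\theta$ and use a cheapest plan for them. Pay node $i$ the amount $\hat c_i$ per unit of time that it forwards.
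4. With $\xi_\emptyset=0$, subtract from the balance of $i_k$ the charge
$$q_{i_k}=\xi_{S_k}(\omega,\hat\theta)-\xi_{S_{k-1}}(\omega,\hat\theta).$$
5. If a relay leaves while the plan still needs it, subtract a fine of $n+1$ from its balance and finish the epoch on the backup.

At the end of the session, every node receives its balance.

The charges may be negative, and they satisfy $|q_i|\le1$. In each group they add up to $\xi_G$. Moreover, $q_i$ has mean zero over a truthful report of node $i$, whatever the other reports are.

**Theorem 3.** *The mechanism is resistant, even if durations can be over-reported. All its payments are nonnegative. A truthful node has its costs covered in every epoch, whatever the other nodes do.*

*Proof.* A balance falls by at most $n+2$ in an epoch, so step 1 keeps it nonnegative. Together with step 3, this proves the last two claims.

Consider a coalition $S\subseteq G$ while the other nodes are truthful. Let $x_i$ denote actual forwarding times. In every epoch before the mechanism stops,

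$$\sum_{i\in S}(\hat c_i-c_i)x_i-\text{fines}\ \le\ C(\omega,\hat\theta)-C(\omega,\theta). \tag{7}$$

To see this, suppose first that the chosen plan $\pi$ is completed. Then $\pi$ is feasible for the true durations, and the left side equals $C(\omega,\hat\theta)-\operatorname{cost}(\pi,c)$. Otherwise a member of $S$ is fined, and the left side is at most $-1$. In both cases (7) follows.

Condition on the past, the coalition's current information and its reports. The charges of $G\setminus S$ have mean zero, and all charges in $G$ add up to $\xi_G$. Therefore

$$\mathbb E\sum_{i\in S}q_i=\mathbb E\,C(\omega,\hat\theta)-\mathbb E[C\mid\omega,\theta_K].$$

Let $\Gamma^t$ be the left side of (7) minus $\sum_{i\in S}q_i$, with $\Gamma^t=0$ after stopping. Before stopping, its conditional expectation is at most $-\xi_S(\omega,\theta)$, with equality for truthful reports.

Now $U_S=W(S)R+\sum_t\Gamma^t$. Truthful reporting maximizes the expectation of the current term. Since $\xi_S$ has mean zero, every later term has expectation at most zero under any strategy, and exactly zero under truthful reporting. This holds for any balances, so nothing is gained by influencing the order or the stopping time. ∎

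### 4.4 The Profit Sharing Mechanism

It remains to show that the shares $W_i$ are large enough. The difficulty is that a node placed late in the order can face charges whose standard deviation exceeds $W_i$. Step 2 resolves this by moving a node forward as its balance falls. The analysis steers a potential, in the spirit of Blackwell's approachability argument [17].

We use Freedman's inequality [18]. If martingale differences $Z_t$ satisfy $|Z_t|\le M$ and their conditional variances sum to at most $V$, then for $y>0$,

$$\Pr\Big[\max_t\sum_{s\le t}Z_s\ge y\Big]\le\exp\Big(-\frac{y^2}{2(V+My)}\Big).$$

**Lemma 3.** *Under truthful play, the mechanism stops early with probability $O(T^{-1/2})$.*

*Proof.* Fix a group $G$. Put $e_i=\exp(-b_i/(W_i\sqrt T))$ and define

$$\psi(b)=-\sqrt T\,\ln\sum_{i\in G}\frac{W_i}{W(G)}\,e_i.$$

Initially $\psi=R$. For every $i\in G$,

$$\psi(b)\le b_i/W_i+\sqrt T\ln(\Lambda/w). \tag{8}$$

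The partial derivatives of $\psi$ are $a_i=e_i/\sum_{j\in G}W_je_j$. They satisfy $\sum_{i\in G}a_iW_i=1$, and step 2 ensures that $a_{i_1}\ge a_{i_2}\ge\cdots$. Setting $a_{i_{|G|+1}}=0$ and summing by parts,

$$Z:=\sum_{i\in G}a_iq_i=\sum_k(a_{i_k}-a_{i_{k+1}})\,\xi_{S_k}.$$

The coefficients are nonnegative and are determined by the past. Hence $Z$ has conditional mean zero, and $|Z|\le a_{i_1}\le1/w$. Each $S_k$ is a coalition. By the triangle inequality and the constraints of (2), the conditional standard deviation of $Z$ is at most

$$\sum_k(a_{i_k}-a_{i_{k+1}})\,\sigma(S_k)\le\sum_k(a_{i_k}-a_{i_{k+1}})\,W(S_k)=\sum_{i\in G}a_iW_i=1.$$

At any point, the second derivative of $\psi$ in direction $q$ is $-1/\sqrt T$ times the variance of $q_i/W_i$ under the weights $a_iW_i$. It is thus at least $-1/(w^2\sqrt T)$. By Taylor's theorem, after $t\le T$ epochs,

$$\psi\ge R-\sum_{s\le t}Z_s-\frac{\sqrt T}{2w^2},$$

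where $Z_s=0$ after stopping.

If some balance in $G$ is below $n+2$, then (8) and the choice of $A$ give $\sum_{s\le t}Z_s\ge\sqrt{T\ln T}$. By Freedman's inequality, this has probability at most

$$\exp\Big(-\frac{T\ln T}{2T+2\sqrt{T\ln T}/w}\Big)=O(T^{-1/2}).$$

A union bound over the groups completes the proof. ∎

*Proof of Theorem 1.* By Theorem 3, our mechanism is individually rational and resistant. Under truthful play the charges have mean zero, so $\mathbb EU_i=W_iR$. Routing is efficient until the mechanism stops, and afterwards it loses at most 1 per epoch. By (1) and Lemma 3,

$$\mathrm{OP}\le\Lambda R+T\Pr[\text{stop}]=\Lambda\sqrt{T\ln T}+O(\sqrt T).$$

Conversely, take any individually rational, resistant mechanism. If $\mathrm{Reg}>\Lambda\sqrt{T\ln T}$, the lower bound follows from (1). Otherwise Theorem 2 shows that the vector $(\mathbb EU_i/\sqrt{T\ln T})_i$, multiplied by $1+o(1)$, is feasible for (2). Its coordinates therefore sum to at least $\Lambda-o(1)$. ∎

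The proof also settles how the profit must be shared. For any sequence of mechanisms attaining Theorem 1, every limit point of $(\mathbb EU_i/\sqrt{T\ln T})_i$ is an optimal solution of (2). Conversely, our mechanism realizes every optimal solution.

## 5 Evaluation Results

We evaluate the method analytically. Let $\Lambda_B$, $\Lambda_E$ and $\Lambda_C$ be the constants for the Bayesian, ex post and collusion resistant models. In this section $\sigma(S)$ is computed with $K=\emptyset$, and we assume $\sigma(\{i\})>0$ for all $i$. Write $\|\cdot\|$ for the $L^2$ norm. From (2),

$$\Lambda_B=\sum_i\sigma(\{i\}),\qquad \Lambda_E=\sum_i\big\|C-\mathbb E[C\mid\omega,\theta_{-i}]\big\|.$$

**Theorem 4.** *We have $\Lambda_B\le\Lambda_C\le\min\{\Lambda_E,\sqrt n\,\sigma(N)\}$. Moreover, $\Lambda_C=\Lambda_B$ if and only if $\sigma(S)\le\sum_{i\in S}\sigma(\{i\})$ for every $S$.*

*Proof.* The first inequality and the equality criterion follow from the singleton constraints in (2).

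For the upper bounds, form the charges $q_i$ for the single group $N$ in any fixed order. They sum to $\xi_N$, and $\mathbb E[q_j\mid\omega,\theta_S]=0$ for $j\notin S$. Thus $\xi_S=\mathbb E[\sum_{i\in S}q_i\mid\omega,\theta_S]$, which shows that $W_i=\|q_i\|$ is feasible for (2).

Each $q_i$ is a conditional expectation of $C-\mathbb E[C\mid\omega,\theta_{-i}]$, so $\sum_i\|q_i\|\le\Lambda_E$. The charges are also orthogonal, so $\sum_i\|q_i\|^2=\sigma(N)^2$. Cauchy–Schwarz gives the other bound. ∎

As an example, take one route of $n$ relays with uniform costs, full durations and no discovery overhead. Then $C=\min\{1,\sum_ic_i\}$. For $|S|=k$ and $u=n-k+1$, integration over a simplex gives

$$
\mathbb E[1-C\mid c_S]=\frac{(1-\sum_{i\in S}c_i)_+^{u}}{u!},\qquad
\sigma_k^2:=\sigma(S)^2=\frac{\binom{2u}{u}}{(n+u+1)!}-\frac1{((n+1)!)^2}.
$$

By symmetry, $\Lambda_B=n\sigma_1$, $\Lambda_C=n\max_k\sigma_k/k$ and $\Lambda_E=n(\sigma_n^2-\sigma_{n-1}^2)^{1/2}$.

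For two relays, $\Lambda_B=\Lambda_C=2/\sqrt{45}$ and $\Lambda_E=2/\sqrt{30}$. Here collusion resistance is free to leading order.

For long routes, $\sigma_k$ increases with $k$, while $\sigma_{n-1}^2/\sigma_n^2\sim3/n$ and $\sigma_{n-3}^2/\sigma_n^2\sim35/n^3$. It follows that $\Lambda_C=\sigma_n$ for large $n$, that $\Lambda_B=o(\Lambda_C)$, and that $\Lambda_E\sim n\Lambda_C$. Both gaps between the solution concepts are therefore unbounded. The binding coalition is the whole route, which is the bidding unit proposed in [1].

The next theorem gives two situations in which the overpayment ratio cannot tend to one. Its second part is a quantitative relative of the impossibility theorem of Green and Laffont [19]. For two nodes $i,j$, let

$$\Delta F=F(c_i,c_j)-F(c_i',c_j)-F(c_i,c_j')+F(c_i',c_j'),$$

where $c_i',c_j'$ are independent copies of the costs and all other arguments are shared. The proof is in Appendix A.

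**Theorem 5.** *Under the distributional assumptions of Section 3, every individually rational mechanism has overpayment $\Omega(T)$ in each of the following cases.*

*(a) The topology and types are drawn and reported once and then never change. The mechanism is Bayesian incentive compatible, and some node matters.*

*(b) Types are redrawn in each epoch. The mechanism resists both individual and joint deviations by two nodes $i,j$ that observe all current types, and $\mathbb E|\Delta C|>0$.*

Finally, we allow dependence between epochs. Let $\omega^t$ be a finite public Markov chain. Node $i$ has a private state $s_i^t$ from a finite set, which determines its type. Given the past and $\omega^t$, the states are drawn independently from known kernels $P_i(\cdot\mid s_i^{t-1},\omega^t)$. Write $z^t=(\omega^t,s^t)$ and suppose that $z^0$ is known. A coalition sees the topology, all past reports and its own current states. Define

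$$V_u(z)=\mathbb E[C(z^{t+u})\mid z^t=z],\qquad \delta_u=\max_zV_u(z)-\min_zV_u(z).$$

**Theorem 6.** *In this Markov model, suppose that $\sum_{u\ge0}\delta_u\le\tau$ for some $\tau>0$. For every integer $m\ge1$, there is an individually rational mechanism with*

$$\mathrm{OP}\le n\tau\sqrt{2T\ln T}+nm(\tau+n+1)+n$$

*in which no set of nodes can raise its expected total utility by more than $T\delta_m$.*

The proof is in Appendix B. If the joint chain is irreducible and aperiodic, then $\delta_u$ decays geometrically. Taking $m=\lceil\sqrt T\rceil$ gives overpayment $O(\sqrt{T\ln T})$ and a gain from collusion of $e^{-\Omega(\sqrt T)}$. If the chain forgets its state completely within $m$ epochs, the gain is zero. We do not claim a matching lower bound for this model.

## 6 Conclusion

Under independent mobility, routing can be individually rational, truthful, collusion resistant and mobility aware while its overpayment ratio tends to one. For the model of Section 3, we found the optimal overpayment, including its leading constant. One linear program gives this constant for every threat model and determines how the premiums must be shared.

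The mechanism needs known distributions and a report from every node in each epoch. We have not addressed the cost of computing the charges or solving (2). The exact constant under Markov mobility remains open.

## Appendix A

*Proof of Theorem 5.* (a) Choose one of the $T$ plans uniformly at random and divide all total payments by $T$. This gives a Bayesian incentive compatible mechanism for one epoch. Its regret is $\mathrm{Reg}/T$, and the expected utility of node $i$ given the topology and types is that of $U_i/T$. Apply Lemma 2 to a node $i$ that matters. Since $U_i\ge0$ and $|\xi_{\{i\}}|\le1$,

$$\mathbb EU_i/T+\kappa\sqrt{\mathrm{Reg}/T}\ge\sigma(\{i\})^2.$$

By (1), $\mathrm{OP}/T$ is bounded below by a positive constant.

(b) Fix $t$ and put $g_k=\mathbb E[U_k\mid\omega^t,\theta^t]$ for $k=i,j$. The past is independent of the current types, so (3) can be averaged over it. Lemma 1 therefore also holds without conditioning on the past. Write

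$$C=(g_i+C)+(g_j+C)-(g_i+g_j+C).$$

Apply Lemma 1 to coalition $\{i\}$ in the variable $c_i$, to $\{j\}$ in $c_j$, and to $\{i,j\}$ in $c_i$. For each of the three bracketed functions $F$, the quantity $\Delta F$ consists of two differences in the corresponding variable. By Jensen's inequality, $\mathbb E|\Delta F|\le2\kappa\sqrt{\mathbb Er^t}$. Hence $\mathbb Er^t\ge(\mathbb E|\Delta C|/(6\kappa))^2$ for every $t$, and $\mathrm{Reg}=\Omega(T)$. ∎

## Appendix B

*Proof of Theorem 6.* The mechanism decides $m$ epochs in advance whether to continue. Put $\beta=m(\tau+n+1)$, and start every balance at $b=\beta+\tau\sqrt{2T\ln T}$.

Epochs $1,\dots,\min(m,T)$ are *opened* at time 0. A later epoch $e\le T$ is opened at the end of epoch $e-m$ if epoch $e-1$ has been opened and all balances are at least $\beta$. Write $e^-=\max(0,e-m)$ for the time of this decision. Unopened epochs use the backup.

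In an opened epoch $t$, nodes report their states, giving $\hat z^t=(\omega^t,\hat s^t)$, with $\hat z^0=z^0$. Routing, reimbursement and fines are as in Subsection 4.3. Let

$$\Phi_t(z)=\sum_{e\ge t\text{ already opened}}V_{e-t}(z).$$

For $0\le k\le n$, let $Y_k$ be the expectation of $\Phi_t$ with the topology fixed at $\omega^t$ and the first $k$ states fixed at their reports. Each remaining state is drawn from $P_i(\cdot\mid\hat s_i^{t-1},\omega^t)$. Node $i$ is charged $q_i^t=Y_i-Y_{i-1}$. Balances are paid out at the end.

The oscillation of $\Phi_t$ is at most $\tau$, so $|q_i^t|\le\tau$. Balances are at least $\beta$ at every opening, and at most $m$ epochs with charges follow the last opening. Balances thus remain nonnegative, which proves individual rationality.

Under truthful play, each node's charges are martingale differences, so $\mathbb EU_i=b$. By Azuma's maximal inequality, a given balance falls below $\beta$ with probability at most $1/T$. Hence $\mathrm{Reg}\le n$ and $\mathrm{OP}\le nb+n$, as claimed.

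Now let a set $S$ deviate. For bookkeeping, define

$$q_0^t=Y_0-\sum_{e\ge t\text{ already opened}}V_{e-t+1}(\hat z^{t-1}).$$

This has mean zero over the draw of $\omega^t$. The charges of nodes outside $S$ also have mean zero, whatever $S$ reports. Telescoping separately for each opened epoch gives

$$\sum_t\sum_{i=0}^nq_i^t=\sum_{e\text{ opened}}\big[C(\hat z^e)-V_{e-e^-}(\hat z^{e^-})\big].$$

Combining this identity with (7),

$$\mathbb EU_S\le|S|b+\mathbb E\sum_{e\text{ opened}}\big[V_{e-e^-}(\hat z^{e^-})-C(z^e)\big].$$

Whether $e$ is opened is known at time $e^-$, and reports do not affect the true chain. Inside the expectation we may therefore replace $C(z^e)$ by $V_{e-e^-}(z^{e^-})$. The resulting term is zero for $e\le m$ and at most $\delta_m$ otherwise. Thus $\mathbb EU_S\le|S|b+T\delta_m$, while truthful play gives $|S|b$. ∎
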